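# Bounding the Evidence of Planar Potts Priors in Weak Fields: Polynomial Time off the Critical Point, NP-Hardness at It for Three or Four Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesize-and-bound algorithm compares hypotheses through certified bounds on their evidence. The bounds of Rother, Schütz and Vidal treat pixels as independent given the hypothesis, and maximize over segmentations instead of summing over them. This article bounds the summed, or Bayesian, evidence under a ferromagnetic Potts prior with $q$ labels on an $N\times N$ image with a background frame. The data enter as a field of order $1/N$ per pixel, with arbitrary signs and spatial pattern. This is the scale at which region terms and boundary terms compete.

Fix $q\ge2$, the constant in the bound on the field, and any non-critical temperature. We give a deterministic algorithm that brackets the log evidence within $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$. With high probability it also tolerates bounded, centered, independent noise of order $N^{-1/2}$. At the critical temperature, for $q=3$ and $q=4$, the same problem is NP-hard, even with additive error $N^c$ for a constant $c>0$. Thus, unless P = NP, the problem with three or four labels is tractable at every temperature except one.

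**Keywords** Evidence bounds · shape priors · Potts model · approximate counting · phase transitions

## 1 Introduction

An observer looking for a faint object relies on the fact that neighboring points usually belong to the same thing. Weak indications from many pixels are pooled over a region whose outline is itself unknown. In Bayesian terms, the support for a hypothesis is a sum over all segmentations, weighted by a prior that favors short boundaries. This sum is usually replaced by its largest term, or estimated by a Markov chain without a guarantee.

### 1.1 Evidence under spatially coherent priors

Rother, Schütz and Vidal [1] proposed to select hypotheses by computing lower and upper bounds on their evidence. Their aim was guaranteed inference in the large, loopy graphical models of vision. In their model, however, the loops disappear once the hypothesis is fixed. They also note that samples from their prior need not be regular shapes.

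The standard remedy is to couple neighboring pixels, as in the Ising and Potts priors [2]. We ask whether arbitrarily tight, certified bounds survive this change.

A region in an $N\times N$ image has of order $N^2$ pixels and a boundary of length of order $N$. With the coupling fixed, its data term and its boundary term are comparable when each pixel contributes an amount of order $1/N$. Such a field is weak at each pixel, but it can reverse the label of a macroscopic region [3].

### 1.2 Paper contributions

The first contribution is a deterministic, fully polynomial bounding mechanism for weak fields at every non-critical temperature (Theorem 1). Its main case is the entire ordered phase. Besides arbitrary fields of order $1/N$, it covers, with high probability, independent observations of an arbitrary scene with likelihood ratios $1+O(N^{-1/2})$.

The second contribution shows that the critical temperature must be excluded for three or four labels (Theorem 2). There, a field of size $1/N$ can build rigid regions at a scale polynomially smaller than the image, and these regions can encode an NP-hard problem.

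The running time is polynomial in the resolution, not independent of it. Its exponent depends on the number of labels, the temperature and the field strength, and we make no claim of practical efficiency. The critical point remains undecided for $q=2$ and $q\ge5$.

### 1.3 Paper organization

Section 2 reviews prior work. Section 3 presents a general summation mechanism. Section 4 defines the problem and states the theorems. Section 5 develops the shape representation used by the bounding mechanism of Section 6. Section 7 treats the critical point, and Section 8 concludes. The lemmas are proved in the supplementary material, Section 9.

## 2 Prior work

### 2.1 Inference with Potts priors

The most probable segmentation is found by a minimum cut for two labels [4], while the multilabel problem is NP-hard [5]. For two labels, the sum has a randomized approximation scheme when all fields favor the same label [6]. With conflicting fields on general graphs, it is as hard as approximately counting independent sets in bipartite graphs, and it is NP-hard with more labels [7].

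On the square lattice without a field, polynomial mixing is known at non-critical temperatures [8] and at the critical point for $q=3$ [9]. Contour expansions give deterministic schemes at sufficiently low temperature [10], and at all temperatures for sufficiently large $q$ [11]. Recent work treats other spin systems on planar graphs [12] and the influence of strong fields on zero-free regions [13].

To our knowledge, none of these results covers arbitrary conflicting fields of order $1/N$ in the ordered phase, where long interfaces dominate the sum. Nor do we know an earlier hardness result for such fields.

### 2.2 Techniques

Separating long contours from short ones is classical in the theory of phase separation [14]. Computing partition functions from local marginals is the correlation decay method [15]. Recursion over lightly crossed lines comes from geometric optimization [16, 17], and inclusion–exclusion over separators has been used for exact planar counting [18]. We need a version of the latter that is stable under approximation.

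The hardness proof uses random-cluster representations of fields [19] and the decision-tree approach to sharp thresholds [20, 21]. Lemma 8 adapts the proof in [21] to groups of edges.

## 3 Summation mechanism

This section is independent of the application to images.

**Definition 1 (Block model).** Each block of an $n\times n$ array has finitely many states, and each state has a nonnegative *mass*. The array is surrounded by dummy blocks with one state of mass zero. The weight of a joint state is a product of nonnegative factors, one for each $2\times2$ group of blocks. The total weight is $Z>0$, and probabilities are proportional to weights.

A *segment* is a run of blocks in a row or column. Given a threshold $T$, its state is *light* if its total mass is at most $T$.

**Lemma 1 (Summation over light separators).** Suppose that:

1. For each segment we have a list of at most $S$ light states, containing all light states of positive probability.
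2. Every rectangle $X$ whose longer side has $a$ blocks has mass greater than $aT/2$ with probability at most $\delta$, conditionally on any states outside $X$. Here $\delta\le n^{-13}/20$.

Then $(nS)^{O(1)}$ arithmetic operations and factor evaluations produce $\hat Z$ with $|\hat Z/Z-1|\le2n^{12}\delta$.

The algorithm is as follows. The *ring* of $X$ consists of the adjacent blocks outside $X$, including corners. For a ring state $\xi$, let $Z_X(\xi)$ be the sum, over states of $X$, of the product of the factors involving $X$.

Suppose that $X$ has $a$ columns and at most $a$ rows; otherwise exchange rows and columns. The columns numbered $\lceil a/4\rceil,\dots,\lceil3a/4\rceil$ are *candidates*. Removing a nonempty set $Y$ of candidates leaves *slabs* $X'$. Set $\hat Z_\emptyset=1$ and

$$
\hat Z_X(\xi)=\sum_{Y\ne\emptyset}(-1)^{|Y|+1}\sum_\zeta f_Y(\xi,\zeta)\prod_{X'}\hat Z_{X'}(\xi,\zeta). \tag{1}
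$$

Here $\zeta$ assigns a listed state to each column of $Y$, and $f_Y$ collects the factors involving $X$ but no slab. We tabulate (1) for ring states whose four sides and four corners are listed. All other entries are zero.

Although (1) has exponentially many signed terms, relative errors grow only by a factor of five at each level.

## 4 Definition of the problem

### 4.1 The evidence

Let $\Lambda=\{1,\dots,N\}^2$, with $N\ge2$. A segmentation is a map $\sigma:\Lambda\to\mathbb Z_q$, extended by the background label $0$ outside $\Lambda$. The Potts prior gives it weight

$$
\exp\Big(\beta\sum_{uv}\mathbf 1[\sigma_u=\sigma_v]\Big),\qquad\beta\ge0,
$$

where $uv$ ranges over nearest neighbors with at least one end in $\Lambda$. Write $\langle\cdot\rangle$ for expectation under this prior. Its critical point is $\beta_c=\log(1+\sqrt q)$ [22].

A *field* assigns a number $h_v(k)$ to each pixel and label. Its log evidence is

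$$
L(h)=\log\langle e^{h(\sigma)}\rangle,\qquad h(\sigma)=\sum_vh_v(\sigma_v).
$$

If the pixel log-likelihoods are $f$, and a hypothesis $H$ tilts the prior by a shape term $g_H$, its log marginal likelihood is $L(f+g_H)-L(g_H)$. The case $q=2$, $\beta=0$ gives the independent pixels of [1].

**Definition 2 (Weak fields).** For a pixel rectangle $Q$, let $h_Q$ be the part of $h(\sigma)$ in $Q$. Let $\langle\cdot\rangle_Q$ denote the Potts prior on $Q$ with free boundary. A field is *$A$-weak* if $\|h\|_\infty\le AN^{-1/2}$ and

$$
\langle e^{2h_Q}\rangle_Q\le e^{At}\langle e^{h_Q}\rangle_Q^2 \tag{2}
$$

for every $Q$, where $t$ is its longer side.

Condition (2) bounds the Rényi divergence between posterior and prior in a window by a multiple of its perimeter.

**Proposition 1 (Examples).**

1. If $\|h\|_\infty\le a/N$, then $h$ is $4a$-weak.
2. Suppose the vectors $h_v$ are independent, with $|h_v(k)|\le aN^{-1/2}$ and $|\mathbb Eh_v(k)|\le a/N$. Then $h$ is $(8a^2+4a+1)$-weak with probability at least $1-N^4e^{-\sqrt N}$.

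*Proof.* The ratio $\langle e^{2h_Q}\rangle_Q/\langle e^{h_Q}\rangle_Q^2$ is at most $\exp(4t^2\|h\|_\infty)$. This proves part 1, and part 2 for $t\le\sqrt N$.

For larger $t$, subtract from each $h_v$ its average over labels, which leaves the ratio unchanged. Jensen's inequality gives $\langle e^{h_Q}\rangle_Q\ge1$. Hoeffding's lemma gives $\mathbb E\langle e^{2h_Q}\rangle_Q\le e^{(8a^2+4a)t}$. Apply Markov's inequality and sum over rectangles. ∎

### 4.2 Main results

**Theorem 1 (Bounds off the critical point).** Fix $q\ge2$, $\beta\ne\beta_c$ and $A$. Given an $A$-weak field and $\varepsilon\in(0,1)$, a deterministic algorithm returns

$$
\underline L\le L(h)\le\overline L,\qquad\overline L-\underline L\le\varepsilon,
$$

in time $(N/\varepsilon)^C$, where $C=C(q,\beta,A)$. It also returns every posterior pixel marginal within $\varepsilon$.

We assume that $\beta$ and $h$ can be read to $O(\log(N/\varepsilon))$ bits.

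**Theorem 2 (Hardness at the critical point).** Let $q\in\{3,4\}$ and $\beta=\beta_c$. For some $c>0$, approximating $L(h)$ within $N^c$ is NP-hard under polynomial-time Turing reductions. This holds even if every $h_v(k)$ equals $0$ or $\log(1+1/N)$.

Below, $c,C>0$ depend only on the fixed parameters, and $N$ is large. We write $B_r(v)$ for the square of radius $r$ about $v$.

### 4.3 Results used

The random-cluster measure with edge weight $\lambda$ gives a set $\omega$ of open edges the weight $\lambda^{|\omega|}q^{k(\omega)}$, where $k$ counts clusters. We use its domain Markov property, monotonicity in boundary conditions, FKG inequality, and coupling to the Potts model at $\lambda=e^\beta-1$ [23]. We also use five published facts.

- **(F1)** If $\lambda<\sqrt q$, the cluster of a vertex has at least $k$ edges with probability at most $Ce^{-ck}$. This holds for the free measure on $\mathbb Z^2$, hence on every subgraph [22, 24].
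- **(F2)** If $\beta<\beta_c$, changing one boundary label at $u$ changes the Potts law on a subset $Q'$ of a rectangle by at most $C|Q'|e^{-c\,\mathrm{dist}(u,Q')}$ in total variation [22, 25–27].
- **(F3)** Let $q\le4$ and $\lambda=\sqrt q$. A rectangle of fixed aspect ratio has a lengthwise open crossing with probability at least $c$, uniformly over boundary conditions at a distance comparable to its size. The same holds for dual crossings [28].
- **(F4)** In the setting of (F3) there is $\kappa_0\in(0,1)$ such that, under the wired measure on $B_{10r}$, with probability tending to one every open path from $B_r$ to $\partial B_{2r}$ has at least $r^{1+\kappa_0}$ vertices. This is the length bound of Aizenman and Burchard [29], whose hypothesis on crossings of separated rectangles follows from (F3).
- **(F5)** Consider a positively associated bond percolation invariant under the symmetries of $\mathbb Z^2$. A positive lower bound on the probability of crossing a rectangle the short way implies one for the long way, depending only on that bound and the aspect ratio [30].

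## 5 A theory of outlines

Assume $\beta>\beta_c$. We keep the long boundaries of a segmentation and sum out the rest.

### 5.1 Contours

Let $G^*$ be the grid of pixel corners and pixel sides, and put $z=1/(e^\beta-1)$. Expand each prior factor as $(e^\beta-1)(z+\mathbf 1[\sigma_u=\sigma_v])$. Up to a constant independent of $h$, we obtain

$$
e^{L(h)}\ \propto\ Z(h):=\sum_{\eta,\sigma}z^{|\eta|}e^{h(\sigma)}. \tag{3}
$$

Here $\eta$ is a set of edges of $G^*$, and $\sigma$ may jump only across $\eta$.

When $h=0$, Euler's formula shows that $\eta$ has the free random-cluster law with $\lambda=qz<\sqrt q$. Thus (F1) applies. Choose $\ell=\Theta(\log N)$ with $e^{-c\ell/2}\le N^{-3}$, for the constant $c$ in (F1).

**Definition 3 (Contours).** A *contour* $\gamma$ is a nonempty connected edge set in $G^*$, together with a $\mathbb Z_q$-valued labeling $s_\gamma$ that vanishes at infinity and jumps only across $\gamma$.

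Select every $\ell$-th vertical line and every $\ell$-th horizontal line of $G^*$. A contour is *long* if it meets two parallel selected lines, and *short* otherwise.

A long contour has at least $\ell$ edges. A short contour, together with the support of its labeling, lies in a square of side less than $2\ell$.

The jumps of $\sigma$ form a flow on $\eta$, and this flow splits uniquely over its components. Hence the pairs in (3) correspond bijectively to vertex-disjoint families of contours, with $\sigma=\sum_\gamma s_\gamma$.

### 5.2 Outlines

**Definition 4 (Outlines).** The *outline* $(F,s)$ of a family consists of the union $F$ of its long contours and the sum $s$ of their labelings.

For a vertex set $D$ of $G^*$ and any labeling $s$, define

$$
\Xi(D,s)=\sum_\Gamma z^{\sum_{\gamma\in\Gamma}|\gamma|}\exp h\Big(s+\sum_{\gamma\in\Gamma}s_\gamma\Big),
$$

where $\Gamma$ ranges over vertex-disjoint families of short contours in $D$. Let $\nu_{D,s}$ be the corresponding probability measure. If $D_F$ is the set of vertices untouched by $F$, then

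$$
Z(h)=\sum_{(F,s)}W(F,s),\qquad W(F,s)=z^{|F|}\,\Xi(D_F,s). \tag{4}
$$

Let $\gamma_v$ be the contour containing $v$, with $\gamma_v=\emptyset$ if there is none.

**Lemma 2 (Locality).** For an $A$-weak field, $\nu_{D,s}(\gamma_v=\emptyset)\ge c$. If two pairs $(D,s)$ agree on $B_r(v)$, their laws of $\gamma_v$ differ in total variation by at most $N^{-\lfloor r/12\ell\rfloor/4}$.

**Lemma 3 (Sparsity).** For $A$-weak fields there is a constant $M$ with the following property. Let $Q$ be a pixel rectangle with sides between $2\ell$ and $t$, its boundary edges included. Conditionally on the outline outside $Q$,

$$
\Pr(|F\cap Q|>Mt)\le e^{-t}.
$$

## 6 Bounding mechanism

We now prove Theorem 1. It suffices to approximate $L(h)$ within $\varepsilon/2$.

### 6.1 Local factors

Let $\beta>\beta_c$. Order the vertices of $G^*$, and let $D_{\le v}$ be the part of $D$ up to $v$. Telescoping gives

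$$
\Xi(D,s)=e^{h(s)}\prod_{v\in D}\frac1{\nu_{D_{\le v},s}(\gamma_v=\emptyset)}.
$$

Replace $D_{\le v}$ by $D_{\le v}\cap B_R(v)$, where $R=C\log(N/\varepsilon)$. By Lemma 2, this changes every weight in (4) by a factor within $e^{\pm\varepsilon/20}$.

Each truncated factor can be evaluated in time $e^{O(R)}$ by scanning its window. The scan records the labels on its frontier and the noncrossing partition describing connections. For each class it also records which selected lines have been met. A short contour meets at most one such line in each direction, so this adds only a constant number of possibilities per class.

Being a valid outline is also a local condition, since a component is recognized as long within distance $2\ell$ of any of its vertices.

Choose $\rho=\Theta(\log(N/\varepsilon))$ sufficiently large relative to $R$. If $N\le\rho$, use the exact transfer matrix. Otherwise divide the image into an array of blocks with sides between $\rho$ and $2\rho$. Assign each edge of $G^*$ to an adjacent pixel in $\Lambda$. The restrictions of $(F,s)$ to the blocks, with the truncated weights, form a block model.

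### 6.2 Light states

Divide the blocks into tiles with sides between $\ell$ and $2\ell$. A tile assigned $k$ edges of $F$ has mass $k+\ell\,\mathbf 1[k>0]$. Masses add over tiles.

Let $X$ be a rectangle of blocks whose longer side has $t$ pixels. Let $Q$ be $X$ without its outermost layer of pixels. There are $O(t/\ell)$ tiles near the boundary of $X$. Every other occupied tile has at least $\ell$ edges of $F\cap Q$ within distance $\ell+1$. Therefore

$$
\mathrm{mass}(X)\le C(|F\cap Q|+t).
$$

Lemma 3 now gives condition 2 of Lemma 1, with $T=O(\rho)$ and $\delta=3e^{-\rho}$. The factor 3 accounts for the truncation of the weights.

To list the light states of a segment, first choose at most $T/\ell$ occupied tiles and their edge counts. There are $e^{O(T)}$ choices.

In a tile with $k$ edges, each component either touches the tile's boundary or has at least $\ell$ edges. Add the boundary, and join each remaining component to it by a straight segment. The result is a connected set of at most $3k+8\ell$ edges containing a fixed corner. Such sets, and their subsets, can be enumerated in time $e^{O(k+\ell)}$.

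Finally, the labels on the segment are determined by one label and the jumps across its edges. Condition 1 therefore holds with $S=e^{O(T)}$.

Lemma 1 approximates $Z(h)$ and $Z(0)$, and hence $L(h)$, in time $(N/\varepsilon)^{O(1)}$. The individual nonzero factors lie between positive constants. We round them to $O(\log(N/\varepsilon))$ bits and evaluate (1) exactly, on numbers of polynomial length.

### 6.3 High temperature and marginals

For $\beta<\beta_c$ we use the Dobrushin–Shlosman argument [31]. Consider a rectangle with sides at most $k$. By (F2), laws whose boundary conditions differ at one pixel can be coupled with $O(\log^2k)$ expected disagreements. Fix $k$ large. For large $N$, this number is at most $k/5$ in any field bounded by $AN^{-1/2}$.

Take two boundary conditions on $B_R(v)\cap\Lambda$ that agree on the frame. Couple optimally the heat-bath updates of translates of a $k$-square, intersected with this window. Let $p_u$ be the stationary probability of disagreement, and put $\alpha_u=e^{-a|u-v|}$.

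Each pixel in the window belongs to $k^2$ translates and is adjacent to at most $4k$ others. For small fixed $a$, stationarity gives

$$
k^2\sum_u\alpha_up_u\le0.9\,k^2\sum_u\alpha_up_u+CRe^{-aR}.
$$

Thus $p_v\le CRe^{-aR}$. Switch on the field one pixel at a time. Each increment of $L$ is the logarithm of a one-pixel expectation. A transfer matrix in a window of radius $O(\log(N/\varepsilon))$ computes it to the required accuracy.

At either temperature, adding $\log(1+1/N)$ to $h_v(k)$ gives an $(A+4)$-weak field. It increases $L$ by $\log(1+\Pr(\sigma_v=k)/N)$, where the probability is the posterior one. This yields the marginals and completes the proof of Theorem 1. ∎

## 7 The critical point

Let $q\in\{3,4\}$ and $\beta=\beta_c$. Let $\phi$ be the critical random-cluster measure on the pixels, with the frame wired.

### 7.1 Encoding a labeling problem

An instance consists of a set of cells in a square grid. Each cell $i$ has a two-element list $\mathcal L_i\subset\{0,1,2\}$. For a choice $x_i\in\mathcal L_i$, let $\mathrm{cut}(x)$ count adjacent cells with different labels. Let OPT be its minimum.

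**Lemma 4 (List labeling).** Computing OPT is NP-hard.

Choose $n$ so that there are at most $n$ cells, and they fit in an $n\times n$ grid with a margin of two cells. For a large constant integer $C_1$, set

$$
w'=n^{C_1},\qquad w=n^5w',\qquad K=n^3,\qquad N=nKw.
$$

Give each cell side $Kw$. For $w\le t\le2w$, let $U_i^t$ be cell $i$ shrunk by $t$ on every side.

Fix $0\le j<n^5$, and put $t=w+jw'$ and $t'=t+w'$. We call $U_i^t$ an *island*, $U_i^{t'}$ its *core*, and their difference its *collar*. Set $h_v(k)=\log(1+1/N)$ if $v\in U_i^t$ and $k\in\mathcal L_i$. All other entries of the field are zero.

### 7.2 Marked measures

Expand $e^{h_v(k)}=1+N^{-1}\mathbf 1[k\in\mathcal L_i]$, and call $v$ *marked* when the second term is chosen. Then

$$
e^{L(h)}=\sum_{\omega,\mu}W_*(\omega,\mu),\qquad W_*=\phi(\omega)N^{-|\mu|}\prod_{\mathcal C}\frac{|\mathcal L(\mathcal C)|}{q}. \tag{5}
$$

Here $\mu$ is the set of marks. For a cluster $\mathcal C$, the set $\mathcal L(\mathcal C)$ is the intersection of the lists of its marks, or all labels if it has none. The factor of the frame cluster is instead $\mathbf 1[0\in\mathcal L(\mathcal C)]$.

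We compare (5) with monotone measures.

**Definition 5 (Marked measures).** Let $\mathrm{rk}(\mu)$ be $|\mu|$ minus the number of clusters meeting $\mu$. Divide the markable vertices into at most two *species*, $+$ and $-$. For $1\le\theta\le q/2$, the marked measure has weight

$$
\phi(\omega)\Big(\frac2{qN}\Big)^{|\mu|}\theta^{\,\mathrm{rk}(\mu^+)+\mathrm{rk}(\mu^-)}. \tag{6}
$$

Each island has a single species. Unless stated otherwise, $\theta=q/2$.

The conditional odds of opening an edge are $\sqrt q$ if its ends are already connected. Otherwise they are $\theta^k/\sqrt q$, where $k\le2$ counts species present in both clusters. Since $\theta^2\le q$, these odds increase with the other coordinates. So do the odds of a mark, which lie between $2/(qN)$ and $1/N$.

Consequently these measures, and their conditionings on sets of coordinates, are monotone and satisfy FKG [23]. Their edges dominate the corresponding unmarked measures.

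**Lemma 5 (Ordering).** There is $\kappa>0$ with the following property. In a marked measure, condition on any coordinates outside a markable island. With probability at least

$$
1-N^2\exp(-cw'/N^{1-\kappa}),
$$

its collar contains an open circuit that surrounds the core and is connected to a mark of the island.

Choose $C_1$ so that these circuits exist in all markable islands except with probability $e^{-n^5}$.

### 7.3 The cost of a disagreement

If two cells share the side $[0,Kw]\times\{0\}$, their *channel* at level $t$ is $[3w,Kw-3w]\times[-t,t]$. Take the free critical measure on this rectangle, conditioned on its top and bottom rows being open. Let $e^{-J(t)}$ be the probability that these rows are not connected.

Let $\phi^t$ be $\phi$ conditioned on all edges within the sets $U_i^t$ being open. Let $\mathcal D_x$ be the event that no cluster meets both an island and the frame, or two islands with different labels under $x$.

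**Lemma 6 (Channels).** On $[w,2w]$, the function $J$ is nonincreasing and $cK\le J\le CK$. Moreover,

$$
\phi^t(\text{no channel between different labels has an open top--bottom crossing})\le e^{-J(t)\,\mathrm{cut}(x)},
$$

$$
\phi^t(\mathcal D_x)\ge N^{-Cn}e^{-J(t)\,\mathrm{cut}(x)}.
$$

**Lemma 7 (Evidence of an instance).** Let $Z_1$ be the total weight (6) when all islands have the same species. For all but $O(n^4)$ values of $j$,

$$
L(h)=\log Z_1-J(t)\,\mathrm{OPT}+O(n\log N).
$$

*Proof of Theorem 2.* Suppose we can approximate $L$ within $n=N^{1/(C_1+9)}$. Replacing all lists by $\{0,1\}$ leaves $Z_1$ unchanged and makes the optimum zero. Two calls therefore give $J(t)\,\mathrm{OPT}+O(n\log n)$.

Do the same, with the same parameters, for three consecutive cells with lists $\{0,1\},\{1,2\},\{0,2\}$. Their optimum is one, so we obtain $J(t)+O(n\log n)$.

Since $J(t)\ge cn^3$ and $\mathrm{OPT}\le2n$, the ratio of these two numbers rounds to OPT. This holds for all but an $O(1/n)$ fraction of the values of $j$. Try every $j$, take the majority answer, and apply Lemma 4. ∎

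## 8 Conclusions

Certified bounds on the evidence do not require independent pixels. For planar Potts priors in weak fields, they can be made arbitrarily tight in polynomial time at every non-critical temperature. In the ordered phase, short contours are summed locally, and long contours are summed by a stable recursion over separators.

With three or four labels, the critical temperature is an isolated point of NP-hardness. Two critical cases remain open. For $q=2$, the lists used in the reduction are unavailable. For $q\ge5$, the transition is discontinuous, and our algorithm would need an analogue of Lemma 3 for interfaces between ordered and disordered regions.

## 9 Supplementary material

### Proof of Lemma 1

There are at most $n^4S^8$ table entries. Each factor in (1) depends only on $\xi$ and at most two consecutive columns of $Y$. A left-to-right pass, remembering the last chosen column and its state, therefore evaluates (1) in polynomial time.

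By induction, $Z_X(\xi)=0$ implies $\hat Z_X(\xi)=0$. Now let $\xi$ have positive probability. Only slab ring states of positive probability contribute to (1). Suppose their entries have relative errors $e_{X'}$ with $|e_{X'}|\le e$.

Let $G$ be the random set of light candidates. Taking expectation conditionally on $\xi$,

$$
\frac{\hat Z_X(\xi)}{Z_X(\xi)}=\mathbb E\sum_{\emptyset\ne Y\subseteq G}(-1)^{|Y|+1}\prod_{X'}(1+e_{X'}).
$$

Expand the products. The constant term is $\mathbf 1[G\ne\emptyset]$. There are at least $a/2$ candidates, so its expectation is at least $1-\delta$.

Consider a monomial involving $k\ge1$ slabs. It arises from those $Y$ that contain their bounding columns and no column inside them. If some column of $G$ neither bounds nor lies inside a chosen slab, toggling that column cancels the coefficient. Otherwise the coefficient is $\pm1$.

In a surviving monomial:

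- the first slab starts at the left side or at the first column of $G$;
- each later slab starts where its predecessor ends or at the next column of $G$;
- the last slab ends at the last column of $G$ or at the right side.

There are thus at most $4(2n)^{k-1}$ such monomials. If $ne\le1/10$, the new relative error is at most

$$
\delta+\sum_{k\ge1}4(2n)^{k-1}e^k\le\delta+5e.
$$

Each slab has at most $3/4$ of its parent's area, so the depth is at most $1+\log_{4/3}n^2$. The error stays below $2n^{12}\delta$, which also maintains $ne\le1/10$. ∎

### Proof of Lemma 2

Put $d=2\ell$. Let $\Delta(r)$ be the supremum of the total variation distance in the statement.

Revealing $\gamma_u$ leaves another measure of the form $\nu_{D,s}$: remove $u$ and the contour's vertices from $D$, and add its labeling to $s$.

Reveal $\gamma_u$ for all $u\in B_{6d}(v)\setminus B_{4d}(v)$. The remaining inner and outer contours affect disjoint sets of pixels, so they are independent. The inner law is $\nu_{D',s'}$, where $D'\subset B_{4d}(v)$ agrees with $D$ on $B_{3d}(v)$.

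We compare it with the zero-field, unrestricted contour measure on $D\cap B_{3d}(v)$. Removing the field costs $O(d^2N^{-1/2})$ in total variation. Removing the restriction to short contours costs $O(d^2e^{-c\ell})$, by (F1).

To shrink the domain, couple the two free random-cluster measures monotonically, exploring first the larger configuration's clusters that meet $D'\setminus B_{3d}(v)$. Off these clusters the conditional measures coincide. The clusters avoid $B_{d+1}(v)$ except with probability $O(d^2e^{-c\ell})$. Given the edges, the contour labelings are independent and uniform.

Hence, whatever was revealed, the conditional law of $\gamma_v$ is within $\delta_0=O(d^2N^{-1/2})$ of one reference law. Under that law, $v$ is isolated with probability at least $(1+qz)^{-4}$. This proves the first assertion.

Now take two systems agreeing on $B_r(v)$, with $r\ge6d$. Couple the revealed contours one at a time. The probability of any mismatch is at most $Cd^2\Delta(r-6d)$. The map from revealed contours to the law of $\gamma_v$ is the same in both systems, and any two of its values are within $2\delta_0$. Therefore

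$$
\Delta(r)\le C\delta_0d^2\,\Delta(r-6d)\le N^{-1/4}\Delta(r-6d).
$$

Iterate. ∎

### Proof of Lemma 3

The map $(F,s)\mapsto(F\cup\partial Q,s)$ sends outlines to outlines and preserves the outside data. It is at most $2^{4t}$-to-one. It loses at most a factor $e^{Ct}$ in weight, since Lemma 2 gives $\Xi(D\setminus\{v\},s)\ge c\,\Xi(D,s)$. At a cost of $e^{Ct}$, we may therefore also condition on $\partial Q\subset F$.

Under this conditioning, the inside and outside parts of $(\eta,\sigma)$ are independent. The inside has the free-boundary Potts coupling with field $h_Q$. Moreover $|F\cap Q|\le Y$, where $Y$ counts the edges in clusters of $\eta\cap Q$ that touch $\partial Q$ or have at least $\ell$ edges.

Consider first the zero-field free random-cluster measure on $G^*\cap Q$. Reveal clusters one at a time, starting from the boundary vertices. Each new cluster satisfies (F1) conditionally on the previous ones. With $a=c/2$,

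$$
\mathbb Ee^{aY}\le C^{4t}(1+Ce^{-c\ell/2})^{(N+1)^2}\le e^{Ct}.
$$

Conditioning on $\partial Q$ being open costs another factor $e^{Ct}$. By Cauchy–Schwarz and (2), an event of probability $p$ without the field has probability at most $e^{At/2}\sqrt p$ with it.

The required probability is thus at most $\exp(Ct-aMt/2)$. Take $M$ large. ∎

### Proof of Lemma 4

Maximum independent set is NP-hard on planar graphs of maximum degree three [32]. Orient such a graph with all out-degrees at most two, using Euler tours after joining the odd-degree vertices to a dummy vertex. Give each original vertex the list $\{0,1\}$.

Replace each arc $uv$ by a path. Give its inner vertices a nonempty run of lists $\{1,2\}$, followed by a nonempty run of lists $\{0,2\}$. Checking the four endpoint values shows that the least cost of the path is $2-x_u+x_ux_v$.

At a vertex of out-degree zero, attach a pendant path with lists $\{1,2\}$, of least cost $1-x_u$. At a vertex of out-degree two, attach one with lists $\{0,2\}$, of least cost $x_u$. Up to a known constant, the total cost is

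$$
-\sum_ux_u+\sum_{uv}x_ux_v.
$$

Its minimum is minus the independence number.

The resulting planar graph has maximum degree four, and the path lengths are free. An orthogonal grid drawing of polynomial size [33], enlarged by a factor of three, realizes it as an induced subgraph of the grid. ∎

### An inequality for decision trees

**Lemma 8 (Grouped queries).** Let $\Phi$ be a positive monotone measure on edges partitioned into groups $b$. Suppose a decision tree determines an increasing event $\mathcal A$ by querying whole groups, and queries $b$ with probability $\delta_b$. Then

$$
\Phi(\mathcal A)(1-\Phi(\mathcal A))\le\sum_b\delta_b\big[\Phi(\mathcal A)-\Phi(\mathcal A\mid b\text{ closed})\big].
$$

*Proof.* Generate edges successively by comparing uniform variables with their conditional probabilities. For a fixed order, this construction is monotone.

Let $U_i,V_i$ be independent uniform vectors. Generate a configuration from $U$, using $U_i$ for the $i$-th group $b_i$ queried by the tree. Let $\tau$ be the number of queries, and complete the order by a fixed rule.

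Along the same order, generate $Y^i$ using $U_k$ for $i<k\le\tau$ and $V_k$ otherwise. Put $f=\mathbf 1_{\mathcal A}$. Then $f(Y^0)$ is the tree's answer, while the last $Y^i$ has law $\Phi$ and is independent of $U$. Hence

$$
2\operatorname{Var}f\le\sum_i\mathbb E\big[\mathbf 1_{i\le\tau}\,|f(Y^{i-1})-f(Y^i)|\big].
$$

Generate $\tilde Y^i$ like $Y^i$, but force $b_i$ to be closed. It lies below both $Y^{i-1}$ and $Y^i$.

Condition on $U_1,\dots,U_{i-1}$, which determine $b_i$ and whether $i\le\tau$. Both $Y^{i-1}$ and $Y^i$ then have law $\Phi$, since each step uses a fresh uniform vector. Also $\mathbb Ef(\tilde Y^i)\ge\Phi(\mathcal A\mid b_i\text{ closed})$, because the earlier groups were sampled without this decreasing conditioning.

The conditional expectation of the absolute difference is therefore at most twice the bracket for $b_i$. Sum over $i$. ∎

### Proof of Lemma 5

Put $\kappa=\kappa_0/8$ and $\xi=\lceil N^{1-\kappa}\rceil$. Let $\Phi_{m,\theta}$ be the one-species marked measure on $B_{9m}$, with free boundary and every vertex markable. Let $\mathcal A_m$ be the event that an open circuit in $B_{2m}$ strictly surrounds $B_m$.

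We show that for every $\delta>0$ there is $M$ such that, for large $N$,

$$
\Phi_{m,q/2}(\mathcal A_m)>1-\delta\quad\text{for }m=\xi\text{ or }m=M\xi. \tag{7}
$$

All $o(1)$ terms refer to $N\to\infty$ with $M$ fixed, uniformly in $\theta$.

**Step 1: long paths carry marks.** Put $r=\lfloor N^{1/4}\rfloor$. Call a square of radius $r$ *bad* if an open path from it to the boundary of its double has fewer than $r^{1+\kappa_0}$ vertices.

Condition outside its tenfold enlargement. With probability $1-O(r^2/N)$ there is no mark inside, and the edges are then dominated by the unmarked wired measure. By (F4), the square is bad with conditional probability $o(1)$.

A path of diameter at least $\xi$ visits a self-avoiding chain of $k\ge c\xi/r$ such squares. There are at most $N^28^k$ chains. Each contains $ck$ squares with disjoint enlargements, and half of these are bad with probability at most $2^k\,o(1)^{ck/2}$.

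Thus, with probability $1-o(1)$, all open paths in $B_{8m}$ of diameter at least $\xi$ have at least $c\xi r^{\kappa_0}\ge cN^{1+\kappa}$ vertices. Given the edges, the marks dominate independent marks of density $c/N$. Consequently, the probability that such a path, selected as a function of the edges, exists and carries no mark is $o(1)$.

**Step 2: dual circuits.** Suppose (7) fails for $m=\xi$. Let $\Phi_\infty$ be the increasing limit of $\Phi_{m,q/2}$ as $m\to\infty$. It is positively associated and invariant under the lattice symmetries.

Under $\Phi_{\xi,q/2}$, conditionally on the edges in $B_{2\xi}$, an open circuit surrounds $B_{4\xi}$ within $B_{6\xi}$ with probability at least $c$, by (F3). Step 1 applies to the outermost such circuit. Inside an open marked circuit, the conditional measure is maximal and dominates $\Phi_\infty$. Therefore

$$
\Phi_\infty(\mathcal A_\xi^c)\ge c\delta-o(1).
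$$

The event $\mathcal A_\xi^c$ forces a short-way dual crossing of one of four rectangles. By (F5) and FKG, any given translate of $B_{5\xi}\setminus B_{3\xi}$ contains a surrounding dual circuit with probability at least $\alpha=\alpha(\delta)>0$. By domination, this also holds in every $\Phi_{m,\theta}$ whose domain contains that annulus.

**Step 3: a differential inequality.** Let $m=M\xi$ with $M>7$, and write $\Phi=\Phi_{m,\theta}$ and $\mathcal A=\mathcal A_m$. Partition the edges of $B_{2m}$ into groups $b\subset B_\xi(v_b)$, with distinct centers $v_b\in\xi\mathbb Z^2$.

Let $X_b$ indicate that a mark in $B_{3\xi}(v_b)$ is connected to a mark outside $B_{5\xi}(v_b)$. Step 2 gives $\Phi(X_b=0)\ge\alpha$.

We claim that $\mathrm{rk}-c\sum_bX_b$ is increasing, for an absolute constant $c>0$. If opening an edge changes $X_b$, it merges two marked clusters and raises the rank by one. All marks of one of these clusters previously lay in $B_{5\xi}(v_b)$, which is possible for only boundedly many $b$.

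If adding a mark changes $X_b$, the rank again rises. Either the new mark lies in $B_{3\xi}(v_b)$, or all earlier marks of its cluster lie in $B_{5\xi}(v_b)$. This also concerns boundedly many $b$, proving the claim. FKG now gives

$$
\theta\,\partial_\theta\Phi(\mathcal A)=\operatorname{Cov}(\mathbf 1_{\mathcal A},\mathrm{rk})\ge c\sum_b\operatorname{Cov}(\mathbf 1_{\mathcal A},X_b).
$$

Apply Step 1 to the two ends of an open path from $B_\xi(v_b)$ to $\partial B_{7\xi}(v_b)$. Except with probability $o(1)$, the event $X_b=0$ therefore implies a dual circuit around $B_\xi(v_b)$ within $B_{7\xi}(v_b)$.

Condition on the innermost such circuit and its interior. The event $\mathcal A$ then depends only on the exterior, whose law is unchanged by closing the whole interior. Its probability is at most $\Phi(\mathcal A\mid b\text{ closed})$. Further conditioning on the decreasing event $X_b=0$ can only lower it. Hence

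$$
\operatorname{Cov}(\mathbf 1_{\mathcal A},X_b)\ge\alpha\big[\Phi(\mathcal A)-\Phi(\mathcal A\mid b\text{ closed})\big]-o(1).
$$

To determine $\mathcal A$, choose $k$ uniformly from $M+1,\dots,2M-1$, and explore the dual clusters meeting the boundary of the square of radius $k\xi+1/2$. A group at distance $i\xi$ from this boundary is queried with probability at most $Ci^{-c}$, because (F3) supplies open circuits at intervening scales. Averaging over $k$ gives $\delta_b\le CM^{-c}$. Lemma 8 yields

$$
\theta\,\partial_\theta\Phi(\mathcal A)\ge c\alpha M^c\,\Phi(\mathcal A)(1-\Phi(\mathcal A))-o(1).
$$

By (F3), $\Phi(\mathcal A)\ge c$. If also $\Phi(\mathcal A)\le1-\delta$ throughout $[1,q/2]$, integration gives a contradiction for large $M$. This proves (7).

**Step 4: the collar.** By Step 1, the circuit in (7) can be required to carry a mark, with failure probability at most $2\delta$. Monotonicity gives the same bound for any translate of $B_{9m}$ inside an island, conditionally on everything outside that translate.

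Call a site of $m\mathbb Z^2$ *good* when its translate has such a circuit. Circuits of neighboring good sites intersect. The required circuit therefore exists unless a chain of bad sites, with diagonal steps allowed, crosses the middle of the collar.

For a sufficiently small absolute $\delta$, the chain count of Step 1 bounds this probability by $N^2e^{-cw'/m}$. Finally, $m\le M\xi$. ∎

### Proof of Lemma 6

The channel measure can be obtained from the free measure on a fixed taller rectangle by opening all edges at height at least $t$ in absolute value. Thus $J$ is nonincreasing.

By (F3), each of $cK$ separated pieces has an open top–bottom crossing with conditional probability at least $c$. This gives $J\ge cK$. Chaining $O(K)$ dual crossings along the middle gives $J\le CK$.

The channels are disjoint, and under $\phi^t$ each conditionally dominates its channel measure. This proves the first displayed inequality.

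For the second, we use a consequence of (F3) and FKG. Suppose two dual vertices are joined by a chain of $O(\log N)$ overlapping squares, consecutive ones of comparable size. Suppose also that each square is either of bounded size or at a distance from the islands comparable to its side. Then the vertices are dual-connected along the chain with $\phi^t$-probability at least $N^{-C}$.

Choose a dual vertex next to each cell corner. If a side borders an empty cell, such a chain joins its two corners through that empty cell.

For a side bordering a channel, let $\mathcal B$ be the event of a lengthwise dual crossing after shortening the channel by $10w$ at each end. In the channel measure, $\mathcal B$ has probability at least $e^{-J(t)}$. Conditionally on $\mathcal B$, both removed pieces have open top–bottom crossings with probability at least $c$. Between the outermost such crossings the measure is wired, and so dominates $\phi^t$. Therefore

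$$
\phi^t(\mathcal B)\ge ce^{-J(t)}.
$$

Fix the most likely pair of endpoints of this dual crossing, losing at most a factor $N^2$. Join them to the corners by chains of squares. By FKG, the corners are connected through the gap with probability at least $N^{-C}e^{-J(t)}$.

Impose these connections for every side of an occupied cell not shared with a cell of the same label. There are at most $4n$ such sides. Each path is homotopic to its side in the complement of the islands. The paths along the boundary of a label class thus separate its islands from all other islands and from the frame. FKG completes the proof. ∎

### Proof of Lemma 7

We first record two comparisons.

*Screening.* Suppose certain islands have open circuits in their collars surrounding their cores. Condition on the innermost circuits and their interiors, and then open all edges inside them. The resulting configuration dominates the measure with those islands' marks removed and their cores conditioned open. Indeed, removing the marks lowers the conditional measure. Without those marks, the edges inside an open circuit have no effect on its exterior.

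*Freezing.* If all islands of a species are fully open, the rank of their marks differs from the number of their marks by at most the number of those islands. Summing out these marks changes relative weights by at most $2^n$.

**Upper bound.** Let $W_1$ and $\Phi_1$ be the one-species weight and measure. From (5), $W_*\le qW_1$.

Suppose the circuits of Lemma 5 exist and $W_*>0$. Choose an allowed label for each cluster. The circuits then define a labeling $x_i\in\mathcal L_i$, and circuits with different labels are disconnected. Even after opening the interiors of the innermost circuits, no channel at level $t'$ between different labels is crossed from top to bottom.

Screening and Lemma 6 give

$$
e^{L(h)}\le qZ_1\big(e^{-n^5}+2^ne^{-J(t')\mathrm{OPT}}\big). \tag{8}
$$

For an optimal labeling $x$, the same argument gives

$$
\Phi_1(\mathcal D_x)\le e^{-n^5}+e^{-J(t')\mathrm{OPT}}. \tag{9}
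$$

The terms $e^{-n^5}$ are negligible, since $J(t')\mathrm{OPT}=O(n^4)$.

**Two species.** Fix an optimal $x$, independently of $j$. Give island $i$ species $\pm$ according as $\mathcal L_i=\{x_i,x_i\pm1\}$ modulo three. Let $W_2$, $Z_2$ and $\Phi_2$ be the resulting weight, total weight and measure.

On $\mathcal D_x$, a cluster with marks of exactly one species has factor $2/q$ in each of $W_*,W_1,W_2$. A cluster with both species has factors $1/q$, $2/q$ and $(2/q)^2$, respectively. Thus

$$
W_*=W_2^aW_1^{1-a}\quad\text{on }\mathcal D_x,\qquad a=\frac{\log2}{\log(q/2)}\ge1.
$$

Jensen's inequality gives

$$
e^{L(h)}\ge\big[Z_2\Phi_2(\mathcal D_x)\big]^a\big[Z_1\Phi_1(\mathcal D_x)\big]^{1-a}. \tag{10}
$$

Since $\mathcal D_x$ is decreasing, conditioning all islands open and then freezing gives

$$
\Phi_2(\mathcal D_x)\ge2^{-n}\phi^t(\mathcal D_x). \tag{11}
$$

**Comparing the total weights.** Let $P_t$ and $M_t$ be the events that the sets $U_i^t$ of species $+$ and $-$, respectively, are fully open. Define

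$$
I(t,u)=\log\frac{\phi(P_t\cap M_u)}{\phi(P_t)\phi(M_u)}.
$$

By monotonicity, $I$ is nonnegative and nonincreasing in each argument.

Also $I\le CnK$. To see this, surround each minus island by a dual circuit inside its cell. By (F3), this has probability at least $e^{-CnK}$ given $P_t\cap M_u$. Given the outermost such circuits and their exterior, the interiors are free, so $M_u$ has probability at most $\phi(M_u)$. Hence $\phi(M_u\mid P_t)\le e^{CnK}\phi(M_u)$.

Summing successive differences shows that, for all but $O(nK)=O(n^4)$ values of $j$,

$$
J(t)-J(t')\le1,\qquad I(t,t)-I(t',t')\le1. \tag{12}
$$

Fix such a value. Let $\Phi_+$ allow marks only in the plus islands. On $P_t$, we have $W_1\le2^nW_2$. Consequently,

$$
\begin{aligned}
\frac{Z_1}{Z_2}
&\le2^n\frac{\Phi_2(P_t)}{\Phi_1(P_t)}
\le2^{2n+1}\frac{\Phi_+(P_t\mid M_t)}{\Phi_+(P_t\mid M_{t'})}\\
&=2^{2n+1}\frac{\Phi_+(M_t\mid P_t,M_{t'})}{\Phi_+(M_t\mid M_{t'})}
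\le2^{3n+2}\frac{\phi(M_t\mid P_t,M_{t'})}{\phi(M_t\mid P_{t'},M_{t'})}.
\end{aligned}
$$

In the last two inequalities, the numerators use monotonicity and freezing. The denominators use screening, with circuits that exist with probability at least $1/2$ by Lemma 5. The equality is Bayes' rule, since $M_t\subset M_{t'}$.

The logarithm of the final ratio is

$$
I(t,t)-I(t,t')-I(t',t)+I(t',t')\le I(t,t)-I(t',t')\le1.
$$

Thus $Z_2\ge e^{-O(n)}Z_1$. Substitute this, (9), (11), (12) and Lemma 6 into (10). We obtain

$$
L(h)\ge\log Z_1-J(t)\,\mathrm{OPT}-O(n\log N).
$$

Equations (8) and (12) give the matching upper bound. ∎
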